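# FLAO\*: Near-optimal solutions with loops in linear time for fixed tolerance and bounded heuristic error

Claude

*Autonomous unpublished manuscript*

## Abstract

Hansen and Zilberstein proved that LAO\* solves a stochastic shortest-path problem in finitely many iterations, but each iteration may run dynamic programming on everything generated so far. We describe an algorithm, FLAO\*, that removes this overhead by allowing a tolerance $\delta\in(0,1]$ in the best-first order.

Assume a finite problem with a proper policy, action costs of at least 1, and an admissible heuristic. Let $z$ be the number of transitions generated. Let $\Delta$ and $R$ be the largest heuristic error and the largest optimal cost of an expanded state. FLAO\* finds a complete solution that is within a factor $1+\delta$ of optimal at each of its states in $O(z(1+\Delta)/\delta)$ operations. It finds an exactly optimal solution with $O(z(1+\Delta)R/\delta)$ operations and a single call to dynamic programming. For a consistent heuristic, it expands only tip states of partial solutions that are within a factor $1+\delta$ of the best. Under the Orthogonal Vectors Hypothesis, no deterministic search that has this property and returns near-optimal solutions runs in time $O(z^{\alpha}\delta^{-\gamma})$ with $\alpha+\gamma<2$, even when $\Delta$ and $R$ are bounded.

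*Keywords:* Heuristic search; Markov decision problems; Amortized analysis; Conditional lower bounds

## 1. Introduction

Heuristic search saves time by examining only part of a state space. How much it saves depends on the size of that part and on the effort spent deciding what to examine next. For A\* with a consistent heuristic this effort is small, and the running time is nearly linear in the size of the graph generated.

The situation is different when actions have uncertain outcomes and solutions contain loops. The algorithm LAO\* of Hansen and Zilberstein [10] alternates between expanding the best partial solution and revising state costs by dynamic programming. Their main result (Theorems 1 and 2 of [10]) has three parts: the cost estimates stay admissible, the solution returned is optimal or $\varepsilon$-optimal, and the number of iterations is finite. But $n$ expansions can require $n$ cost revisions, and they report that cost revision dominates the running time. The best later bound that we know for a backup-based search that returns a complete solution, due to Bonet and Geffner [3], is still quadratic in the size of the graph.

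In this paper we replace finite termination by a bound on the total work that is linear in the size of the generated graph. We keep the hypotheses of [10], except that we need a known positive lower bound on action costs, which serves as the unit of cost. Our algorithm may expand a tip state of any partial solution whose estimated cost is at most $1+\delta$ times the optimal cost. In the notation of the abstract, it finds

- an optimal solution with $O(z(1+\Delta)R/\delta)$ operations and one call to dynamic programming, where LAO\* makes up to $n$ calls;
- a $(1+\delta)$-optimal solution with $O(z(1+\Delta)/\delta)$ operations in all, which removes a factor of $n$ from the bound of [3].

The algorithm is not given $\Delta$, $R$, or any upper bound on optimal costs. We also show that, under a standard complexity hypothesis, a deterministic search cannot follow the exact best-first order in subquadratic time $O(z^{2-\eta})$, and cannot reduce the exponent of $1/\delta$ while staying linear in $z$.

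Section 2 gives definitions and reviews earlier bounds. Section 3 presents FLAO\* and the two main theorems. Section 4 treats infinite state sets and discounted problems. Section 5 proves the lower bound and discusses the limits of the results.

## 2. Background

We first fix notation for the planning problem and for the search. We then summarize what is known about running time.

### 2.1. Markov decision processes

A stochastic shortest-path problem has a finite state set $S$, a set of absorbing, cost-free goal states, and a nongoal start state $s$. A nongoal state $i$ has a finite list of actions $A(i)$. Action $a$ costs $c_i(a)$ and leads to state $j$ with probability $p_{ij}(a)$. If $p_{ij}(a)>0$, we call $j$ a *successor* of $a$ and call $(i,a,j)$ a *transition*. For a function $w$ on states, write

$$Q_w(i,a)=c_i(a)+\sum_j p_{ij}(a)\,w(j).$$

We assume throughout that costs have been scaled so that $c_i(a)\ge 1$ at nongoal states. We also assume that some policy is *proper*, meaning that it reaches a goal with probability 1 from every state. The optimal cost $f^*$ is then finite, vanishes at goals, and elsewhere satisfies

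$$f^*(i)=\min_{a\in A(i)}Q_{f^*}(i,a). \tag{1}$$

Any policy that attains these minima is optimal, and policy iteration started from a proper policy finds one [2].

A heuristic $h$ is *admissible* if $0\le h\le f^*$. (Negative values can be replaced by zero.) It is *consistent* if, in addition, $h(i)\le Q_h(i,a)$ for all $i$ and $a$.

### 2.2. Best-first search with a tolerance

*Expanding* a state reveals its actions, costs and transitions, and generates its successors. The *explicit graph* consists of $s$, the set $E$ of expanded states, and their successors. By a *tip state* we always mean a generated nongoal state outside $E$.

A *partial policy* $\pi$ chooses an action for each state of $E$. Its *partial solution graph* consists of the states reachable from $s$ under $\pi$. The solution is *complete* if it contains no tip state. Let $f^\pi(i)$ be the expected cost of following $\pi$ from $i$ until a goal or tip state is reached, with a final charge of $h(t)$ at a tip state $t$. This cost is infinite if the process can continue forever with positive probability. Put $f_E(i)=\min_\pi f^\pi(i)$.

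We use the following standard comparison argument several times.

**Lemma 1.** *Let $U$ be a set of generated states that contains all successors under $\pi$ of its expanded states. Suppose that $w\ge0$ on $U$, that $w\ge h$ at the tip states of $U$, and that $Q_w(i,\pi(i))\le w(i)$ at the expanded states of $U$. Then $f^\pi\le w$ on $U$.*

**Proof.** Follow $\pi$ from $i\in U$, and let $\tau$ be the time at which a goal or tip state is reached. By induction on $k$, the expected cost of the first $\min(k,\tau)$ steps, plus the expected value of $w$ at the state then occupied, is at most $w(i)$. Each step costs at least 1 and $w\ge0$, so $\tau$ has finite expectation. Now let $k\to\infty$ and apply Fatou's lemma. □

Taking $w=f^*$ and an optimal policy shows that $f_E\le f^*$.

We call the expansion of a tip state $t$ *$\delta$-justified* if, at that moment, $t$ lies in the partial solution graph of some $\pi$ such that

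$$f^\pi(i)\le(1+\delta)f^*(i)\quad\text{for every generated state } i. \tag{2}$$

We call it *$\delta$-best-first* if (2) holds with $f_E$ in place of $f^*$.

When the whole explicit graph is solved exactly after each expansion, the expansions of LAO\* are $0$-best-first. The worst-case set of expanded states in [10, Section 4.4] is defined by the condition $f^\pi(s)\le f^*(s)$. An algorithm that makes only $\delta$-justified expansions stays inside the set defined in the same way with threshold $(1+\delta)f^*(s)$. A tolerance of this kind was introduced for A\* by Pearl and Kim [15]. We impose it at every state, so that it also constrains the search in regions that are reached with very small probability.

For a run of a search algorithm, let $E$ be the final set of expanded states, let $n=|E|$, and let $z$ be the number of transitions out of $E$. Define

$$\Delta=\max_{i\in E}\bigl(f^*(i)-h(i)\bigr),\qquad R=\max_{i\in E}f^*(i).$$

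An *operation* is an arithmetic operation, a comparison, a memory access, the generation of one transition (including the lookup of its successor), or one evaluation of $h$.

### 2.3. Earlier bounds

*Algorithms that return a complete solution.* LAO\* with exact cost revision solves up to $n$ Markov decision processes (MDPs), each of size up to $z$. Bonet and Geffner analyze a scheme called Find-and-Revise [3], and give a similar analysis of labeled real-time dynamic programming (RTDP) [4]. For a consistent heuristic, at most $\varepsilon^{-1}\sum_i(f^*(i)-h(i))$ iterations bring the Bellman residual down to $\varepsilon$ on the greedy solution graph. Each iteration may traverse that whole graph. In our units, a residual of order $\delta$ certifies a relative error of $\delta$ (see Hansen and Abdoulahi [9]). The resulting bound is $O(nz(1+\Delta)/\delta)$ operations. The constraint-generation algorithm of Schmalz and Trevizan [16] avoids evaluating many actions, but it also traverses the greedy graph in every iteration.

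*Trial-based algorithms.* Bounds that are linear in the number of states are known for a different task. Efroni et al. [7] show that RTDP has expected regret at most $|S|H^2$ on problems with horizon $H$ and rewards in $[0,1]$. Strehl et al. [18] and Leclère [12] analyze discounted variants. Heuristic search value iteration (HSVI) [17] and Bounded RTDP [14] start from valid upper and lower bounds and narrow the gap at the start state. All of these guarantees weight a state by the probability of reaching it. They do not give a complete solution that is nearly optimal at each of its states, which is what the theorems of [10] provide.

## 3. FLAO\*

LAO\* has two sources of quadratic work. It propagates every change in cost, however small, and it searches for each new tip state from the start state. We remove the first by changing costs only in steps of a fixed size. We remove the second by *freezing* states whose actions are good enough, so that the search for a tip state can resume beyond them. (The "F" in FLAO\* stands for "frozen".)

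The algorithm runs in phases. A phase has two parameters, $\kappa\in(0,1]$ and $D\ge1$, and we write

$$\lambda=1+\kappa,\qquad \sigma=\kappa/4 .$$

The number $D$ is a guess at the size of the heuristic error. Every generated state has a lower estimate $f(i)$ and a provisional upper estimate $u(i)$. Their initial values are

$$f(i)=u(i)=0\ \text{ at a goal},\qquad f(i)=h(i),\quad u(i)=\lambda h(i)+D\ \text{ otherwise}. \tag{3}$$

Because the guess may be wrong, we never assume that $u\ge f^*$ during the search.

The *excess* of a state is $e(i)=u(i)-\lambda f(i)$. A state is *active* if $e(i)>0$ and *frozen* otherwise. In particular, goals are frozen. Each expanded state has a *marked action* $a(i)$. Once $u(i)$ has been lowered, it also has a *supporting action* $b(i)$.

Table 1 gives the two subroutines and Table 2 gives the algorithm. It has an *exact mode* and an *approximate mode*, which correspond to LAO\* with policy iteration and with value iteration.

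**Table 1.** Cost revision and solution expansion

---

*Revise.* Apply the following rules to active expanded states $i$, in any order, until neither applies.

- (L) If $Q_f(i,a(i))\ge f(i)+\sigma$, move the mark to the next action of $i$. If there is no next action, set $f(i):=f(i)+\sigma$ and mark the first action.
- (U) If $Q_u(i,a(i))\le u(i)-\sigma$, set $u(i):=u(i)-\sigma$ and $b(i):=a(i)$.

If a rule freezes a state that has no supporting action, double $D$ and go at once to step 2 of Table 2.

*Descend$(i)$*, for an active state $i$.

1. While $i$ is expanded, replace $i$ by a successor $j$ of $a(i)$ with $e(j)>e(i)+\sigma$.
2. Expand $i$, mark its first action, and initialize any new states by (3). Call Revise.

---

**Table 2.** FLAO\* with tolerance $\delta\in(0,1]$

---

1. Generate $s$ and set $D:=1$. Set $\kappa:=\delta/4$ in exact mode and $\kappa:=\delta$ in approximate mode.
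2. *Start a phase.* Keep the explicit graph. Reset all estimates by (3), mark the first action of each expanded state, and forget all supporting and retained actions. Call Revise. Create a first-in, first-out queue that holds only $s$.
3. While the queue is not empty, remove its first state $r$ and do the following.
   - (a) *Freeze.* While $r$ is active, call Descend$(r)$. Then *retain* the action $b(r)$.
   - (b) *Test the other actions (exact mode only).* If $\kappa u(r)>\delta/4$, halve $\kappa$ and go to step 2. Otherwise, for each action $a\ne b(r)$:
     - i. While $Q_f(r,a)\le u(r)$ and $a$ has an active successor $j$, call Descend$(j)$.
     - ii. If $Q_f(r,a)\le u(r)$ still holds, retain $a$.
   - (c) *Advance.* Append to the queue each nongoal successor of a retained action of $r$ that has not yet been queued in this phase.
4. Let $C$ be the set of states queued in this phase. In approximate mode, return the policy $b$ on $C$. In exact mode, solve the MDP formed by $C$, the goals and the retained actions (for example, by policy iteration from $b$), and return its optimal solution graph and state costs.

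---

*Example.* Arrange $n$ states in a ring. Each has one action, of cost 1, which leads to the goal or to the next state with equal probability. With $h=0$ we have $z=2n$ and $\Delta=R=2$. The $k$th iteration of LAO\* revises $k$ states, both in the basic version and in the efficient version [10, Tables 5 and 7]. Both therefore take $\Omega(n^2)$ operations. In FLAO\*, the frozen states form an initial segment of the ring, and each descent begins just beyond this segment and takes $O(1/\delta)$ steps. The whole search takes $O(n/\delta)$ operations.

*Admissibility.* The next two lemmas hold in both modes, for any admissible heuristic.

**Lemma 2.**

(1) *Within a phase, $f$ never decreases, $u$ never increases, $u\ge0$ and $e\le D$. Tip states are active. The estimates and actions of a frozen state do not change. Until the step that ends the phase, every frozen nongoal state $i$ has a supporting action, and $Q_u(i,b(i))\le u(i)$.*

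(2) *At all times $f\le f^*$. If $h$ is consistent, then $f\le f_E$.*

(3) *At all times $D\le\max(1,4\Delta)$.*

**Proof.** (1) The rules only raise $f$ and lower $u$, and they act only on active expanded states. Thus excesses never increase, tip states have excess $D$, and frozen states stay as they are.

Just after rule (U) is applied at $i$, we have $Q_u(i,b(i))\le u(i)$. This persists until (U) is next applied at $i$, because $Q_u$ cannot increase. The new value of $u(i)$ is at least the old value of $Q_u(i,a(i))$, so $u\ge0$ by induction. Finally, freezing a state that has no supporting action ends the phase.

(2) Suppose that (L) raises $f(i)$. While $f(i)$ had its old value, the mark passed every action of $i$, and $Q_f$ has not decreased since. So, just before the increase,

$$f(i)+\sigma\le Q_f(i,a)\quad\text{for all } a\in A(i). \tag{4}$$

If $f\le f^*$ at that moment, then (4) and (1) give $f(i)+\sigma\le f^*(i)$. The initial values are admissible, so $f\le f^*$ always.

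Now let $h$ be consistent. Then $f(i)\le Q_f(i,a)$ for every expanded $i$ and every $a$. If $f(i)$ has been raised in this phase, this follows from (4). Otherwise it follows from consistency and $f\ge h$. Iterate this inequality along any $\pi$ with $f^\pi(i)<\infty$. Since $f$ is bounded on the explicit graph and equals $h$ at tip states, the limit is $f(i)\le f^\pi(i)$.

(3) $D$ is doubled only when an expanded state $i$ with $u(i)=\lambda h(i)+D$ becomes frozen. At that moment $D\le\lambda(f(i)-h(i))\le2\Delta$, by part (2). □

Define the *current policy* $\pi$ by $\pi(i)=b(i)$ at frozen expanded states and $\pi(i)=a(i)$ at active expanded states. Define

$$v=\min(u,\lambda f).$$

Then $v=u$ at frozen states and $v=\lambda f$ at active states. In particular $v\ge0$, and $v=\lambda h\ge h$ at tip states.

**Lemma 3.** *Whenever Revise returns:*

(1) *$Q_v(i,\pi(i))\le v(i)$ for every expanded state $i$;*

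(2) *for every active expanded state $i$, some successor $j$ of $a(i)$ has $e(j)>e(i)+\sigma$.*

*Consequently, step 1 of Descend follows $\pi$ through active states and reaches a tip state in fewer than $D/\sigma$ moves.*

**Proof.** Let $i$ be active and expanded. Rule (L) does not apply, so $Q_f(i,a(i))<f(i)+\sigma$. Using $c_i(a(i))\ge1$, $\lambda\le2$ and $\kappa=4\sigma$, we obtain

$$Q_{\lambda f}(i,a(i))=\lambda Q_f(i,a(i))-\kappa\,c_i(a(i))<\lambda f(i)-2\sigma. \tag{5}$$

(1) At an active state, use $v\le\lambda f$ and (5). At a frozen state, Lemma 2 gives $Q_v(i,b(i))\le Q_u(i,b(i))\le u(i)=v(i)$.

(2) Rule (U) does not apply, so $Q_u(i,a(i))>u(i)-\sigma$. Subtracting (5) gives

$$\sum_j p_{ij}(a(i))\,e(j)>e(i)+\sigma ,$$

and some successor has an excess at least as large as this average.

Along a descent, the excess starts positive, grows by more than $\sigma$ in each move, and never exceeds $D$. So the descent stops after fewer than $D/\sigma$ moves, at an active state that is not expanded. Such a state is a tip state. □

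*Running time.* The main point of the next lemma is that its bound covers the search for tip states as well as cost revision.

**Lemma 4.** *A phase can be implemented in $O(zD/\sigma)$ operations and $O(z)$ memory, not counting the solution of the MDP in step 4.*

**Proof.** Let $K=\lceil D/\sigma\rceil$. The explicit graph has at most $z+1$ states and at most $z$ actions, so initialization and expansion take $O(z)$ operations.

A change of $f(i)$ or $u(i)$ occurs only when $e(i)>0$, and it lowers $e(i)$ by at least $\sigma$. The estimates of a state therefore change at most $K$ times in the phase. The mark of $i$ moves at most $|A(i)|$ times for each value of $f(i)$. Hence there are $O(zK)$ rule applications.

Store $Q_f(i,a)$ and $Q_u(i,a)$ for every action of every expanded state. Store with each state a list of its incoming transitions. When an estimate of $j$ changes, update one stored value for each transition into $j$. This takes $O(zK)$ operations in the phase.

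Revise keeps a work list of states to examine. All expanded states enter it at the start of the phase. After that, a state enters it when it is expanded, when a rule is applied to it, or when one of its stored values changes. These are the only events that can make a rule applicable. There are $O(zK)$ of them, and each entry is examined in constant time.

Each descent expands a new state, so there are at most $n\le z$ descents and at most $zK$ moves. To find the next move from $i$, keep a pointer into the successor list of $a(i)$, and advance it until it shows a state $j$ with $e(j)>e(i)+\sigma$. Rewind the pointer only when $a(i)$, $f(i)$ or $u(i)$ changes. Between rewinds, $e(i)$ is constant and no excess increases, so a successor that has been passed cannot qualify later. While $f(i)$ and $u(i)$ are constant, the mark moves only forward, so each successor list of $i$ is scanned at most once. There are at most $K+1$ such periods for each state. All pointer movements therefore take $O(zK)$ operations.

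In step 3(b), a frozen successor stays frozen, so one forward scan of each successor list suffices. The remaining work of step 3 is constant per descent and per transition. □

We now prove the counterparts of the two theorems of [10], beginning with the exact one.

**Theorem 1.** *Consider a finite stochastic shortest-path problem with a proper policy and action costs of at least 1. Let $h$ be admissible and $0<\delta\le1$. In exact mode:*

(1) *$f(i)\le f^*(i)$ for every generated state, at all times;*

(2) *every expansion is $\delta$-justified, and is $\delta$-best-first if $h$ is consistent;*

(3) *FLAO\* halts after $O(z(1+\Delta)R/\delta)$ operations and the solution of one MDP with at most $z$ transitions;*

(4) *the solution returned is complete and has cost $f^*(i)$ at each of its states $i$.*

**Proof.** (1) This is Lemma 2(2).

(2) Put $\rho=\delta/4$, and consider a moment at which Descend is called. We first show that

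$$Q_v(i,a)\le v(i)+\rho \tag{6}$$

for every action $a$ retained at a state $i$ in this phase, and also for the action being tested if the call comes from step 3(b).

For $a=b(i)$, this follows from Lemma 3(1). In the other cases $i$ is frozen and has passed the test $\kappa u(i)\le\rho$. Thus $\lambda u(i)\le v(i)+\rho$, and it suffices to prove $Q_v(i,a)\le\lambda u(i)$.

For the action being tested, the loop condition gives

$$Q_v(i,a)\le Q_{\lambda f}(i,a)\le\lambda Q_f(i,a)\le\lambda u(i).$$

For an action retained in step 3(b), all successors $j$ were frozen when it was retained, so they satisfied $u(j)\le\lambda f(j)$. At that time, therefore, $Q_u(i,a)\le\lambda Q_f(i,a)\le\lambda u(i)$. None of these values has changed since, and $Q_v\le Q_u$. This proves (6).

Let $r$ be the state being processed. Every queued state other than $s$ was added as a successor of a retained action of a state processed earlier. So there is a simple path from $s$ to $r$ along retained actions, and all its states before $r$ are frozen. Form $\pi'$ from the current policy by using these actions along the path. If the call comes from step 3(b), then $r$ is frozen too, and we let $\pi'(r)$ be the action being tested.

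Only frozen states have had their actions changed, and the descent passes only through active states. The tip state that it expands therefore belongs to the partial solution graph of $\pi'$.

By (6) and Lemma 3(1), $Q_v(i,\pi'(i))\le v(i)+\rho$ at every expanded state. For $w=v/(1-\rho)$, the assumption that costs are at least 1 gives

$$Q_w(i,\pi'(i))=\frac{Q_v(i,\pi'(i))-\rho\,c_i(\pi'(i))}{1-\rho}\le w(i).$$

Apply Lemma 1 to the set of all generated states. Since $\kappa\le\delta/4$ and $\delta\le1$,

$$f^{\pi'}\le\frac{v}{1-\rho}\le\frac{1+\delta/4}{1-\delta/4}\,f\le(1+\delta)f .$$

Both claims now follow from Lemma 2(2).

(3) The parameter $\kappa$ is halved only when a frozen state $r$ has $\kappa u(r)>\delta/4$. Such a state satisfies $u(r)\le\lambda f(r)\le2R$, so $\kappa>\delta/(8R)$ before the halving. Since $R\ge1$, we have $\kappa\ge\delta/(16R)$ throughout. Together with Lemma 2(3), this gives $D/\sigma=O((1+\Delta)R/\delta)$ in every phase.

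Each new phase doubles $D/\sigma$. So there are finitely many phases, and the bounds of Lemma 4 form a geometric series with sum $O(z(1+\Delta)R/\delta)$. Step 4 is executed once.

(4) At step 4, every state of $C$ is frozen, and every nongoal successor of a retained action lies in $C$. In particular, $b$ never leaves $C$ except to enter a goal. Lemma 2(1) and Lemma 1, with $w=u$, show that $b$ is proper on $C$ and that

$$f^*(i)\le f^b(i)\le u(i)\le\lambda f(i)\qquad(i\in C). \tag{7}$$

Thus $u$ is a true upper bound on $C$, whether or not $D$ was a correct guess.

Suppose that an action $a$ of a state $r\in C$ was not retained. Then $Q_f(r,a)>u(r)$ held at some time after $r$ was frozen. By part (1) and (7),

$$Q_{f^*}(r,a)>u(r)\ge f^*(r).$$

So every action that attains the minimum in (1) at a state of $C$ is retained. It follows that an optimal policy of the original problem, started in $C$, stays within the restricted MDP. Conversely, every policy of the restricted MDP can be followed in the original problem at the same cost. The optimal costs of the restricted MDP therefore equal $f^*$ on $C$. □

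**Theorem 2.** *Under the hypotheses of Theorem 1, in approximate mode:*

(1) *$f(i)\le f^*(i)$ for every generated state, at all times;*

(2) *every expansion is $\delta$-justified, and is $\delta$-best-first if $h$ is consistent;*

(3) *FLAO\* halts after $O(z(1+\Delta)/\delta)$ operations in all;*

(4) *the solution $b$ returned is complete, and $f^b(i)\le(1+\delta)f(i)\le(1+\delta)f^*(i)$ at each of its states $i$.*

**Proof.** (1) This is Lemma 2(2).

(2) Only supporting actions of frozen states are retained. The state being processed is therefore reachable from $s$ under the current policy $\pi$, and so is the tip state found by the descent. Lemmas 1 and 3 give $f^\pi\le v\le(1+\delta)f$. Now apply Lemma 2(2).

(3) Here $\sigma=\delta/4$ is fixed, each new phase doubles $D$, and $D\le\max(1,4\Delta)$. Sum the bounds of Lemma 4.

(4) The derivation of (7) did not use step 3(b). It applies here with $\lambda=1+\delta$. □

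*Relationship to earlier algorithms.* Several ingredients of FLAO\* are borrowed.

- Rule (L), with its moving mark, follows the shortest-path data structure of Even and Shiloach [8]. Strehl et al. [18] also ignore changes below a threshold, and van Seijen and Sutton [19] update action values one transition at a time.
- Descending toward large excess is the idea of HSVI [17]. There the excess grows because of discounting. Here it grows because of the factor $\lambda$, and this use of positive costs is related to the error bounds of [9].
- Step 3(b) is action elimination in the sense of MacQueen [13]. Dai et al. [6] also eliminate actions by search before solving the remaining MDP.

What we add is the freezing of states against an upper estimate that need not be valid, and the proof that $\min(u,\lambda f)$ keeps the search nearly best-first in spite of this. Together they let a complete solution be assembled in one pass per phase.

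## 4. Extensions

The same analysis applies in two other settings mentioned in [10].

### 4.1. Infinite state sets

The termination proof for LAO\* relies on the finiteness of $S$. For FLAO\* in approximate mode, it is enough that the heuristic error is bounded and the nearly optimal solutions are finite. In the next statement, a solution graph is the set of states reachable from $s$ under a policy, and it may be infinite.

**Theorem 3.** *Let $S$ be countable, with finitely many transitions out of each state, action costs of at least 1, and $f^*$ finite. Let $h$ be admissible, with $\sup_i(f^*(i)-h(i))<\infty$, and let $0<\delta\le1$. Suppose that every solution graph whose cost is at most $(1+\delta)f^*(i)$ at each of its states $i$ is finite. Then FLAO\* halts in approximate mode, and all conclusions of Theorem 2 hold.*

**Proof.** Equation (1) remains valid for nonnegative costs [2], and the explicit graph is finite at every moment. The earlier proofs therefore apply once we show that the algorithm halts.

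By Lemma 2(3), there is a last phase. In that phase, each call of Descend$(r)$ expands a new state that is fewer than $D/\sigma$ transitions away from $r$. There are finitely many such states, so step 3(a) always finishes. Because the queue is first-in, first-out, every queued state is eventually frozen and processed.

If the algorithm did not halt, the queued states would form an infinite solution graph under $b$. Their final estimates would satisfy $Q_u(i,b(i))\le u(i)\le(1+\delta)f^*(i)$. The proof of Lemma 1 does not require $U$ to be finite, so this solution would cost at most $(1+\delta)f^*(i)$ at each of its states. This contradicts the hypothesis. □

### 4.2. Discounted problems

Consider a finite MDP with costs in $[0,1]$, a discount factor $\beta\in(0,1)$, and an admissible heuristic. Put $H=1/(1-\beta)$. Add 1 to every cost, multiply all transition probabilities by $\beta$, and send the remaining probability to a new goal. This adds $H$ to the cost of every policy. With the heuristic $h+H$ at nongoal states, we obtain a problem of the kind studied above, with $\Delta\le H$ and $R\le2H$.

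Let $0<\varepsilon\le1/2$. Theorem 2 with $\delta=\varepsilon/(2H)$ gives a complete solution with additive error at most $\varepsilon$ at each of its states, in $O(zH^2/\varepsilon)$ operations.

Alternatively, we can use exact mode and solve the final MDP approximately, by $O(H\log(H/\varepsilon))$ sweeps of value iteration [2]. The total is then

$$O\bigl(z\,(H^2/\delta+H\log(H/\varepsilon))\bigr)$$

operations. For fixed $\beta$ and $\delta$ this is $O(z\log(1/\varepsilon))$, the same order as one run of value iteration on the final explicit graph.

## 5. Performance limits

It is natural to ask whether the tolerance is needed, and whether the factor $1/\delta$ could be replaced by a logarithm. We answer both questions conditionally.

*Orthogonal vectors.* Given two sets $X,Y$ of $N$ vectors in $\{0,1\}^d$, the orthogonal vectors problem asks whether $x\cdot y=0$ for some $x\in X$ and $y\in Y$. The Orthogonal Vectors Hypothesis says that, for every $\eta>0$, no word-RAM algorithm solves it in time $N^{2-\eta}\,\mathrm{poly}(d)$. It follows from the Strong Exponential Time Hypothesis [20].

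Chatterjee et al. [5] use this hypothesis for planning with several targets in explicit MDPs. Our reduction processes one vector per round and separates the rounds by growing offsets, as in lower bounds for dynamic graph problems [1,11]. Here the rounds are driven by the order of expansion itself.

**Theorem 4.** *Assume the Orthogonal Vectors Hypothesis. Consider a deterministic algorithm that, given $\delta$ and any problem with $h=0$, makes only $\delta$-best-first expansions and returns a complete solution of cost at most $(1+\delta)f^*(s)$. Its running time is not $O(z^\alpha\delta^{-\gamma})$ for any constants $\alpha,\gamma\ge0$ with $\alpha+\gamma<2$. This holds even for acyclic problems with costs in $[1,13]$ and $\Delta=R\le23$.*

**Proof.** Write $Y=\{y^1,\dots,y^N\}$, and give each $y^t$ an extra coordinate $y^t_0=0$. The states are $s$, a goal, $q_0,\dots,q_d$, and $\ell_t,\ell'_t$ for $1\le t\le N$.

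Each $\ell_t$ and each $\ell'_t$ has one action, of cost 10, leading to the goal. For every $t$, the state $q_k$ has an action of cost $10+(2t+y^t_k)/N$ leading to $\ell_t$. The start state has three types of action:

- (i) for each $k$, an action of cost 1 leading to $q_k$;
- (ii) for each $x\in X$, an action of cost 2 leading to the goal with probability $1/2$, to $q_k$ with probability $x_k/(2d)$ for $1\le k\le d$, and to $q_0$ with the remaining probability;
- (iii) for each $t$, an action leading to $\ell'_t$, of cost $B_t=7+\bigl(t+\frac1{4d}\bigr)/N$.

The problem has $O(Nd)$ transitions, its costs lie in $[1,13]$, and $f^*\le23$. Set $\delta=1/(40dN)$.

*The algorithm expands every $\ell_t$ and every $\ell'_t$.* Every complete solution costs at least 12. Suppose that one of these states is never expanded, and lower the cost of its action to 1. The run and the cost of its output are unchanged, but now $f^*(s)<10$. This contradicts the guarantee on the output.

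*Each expansion after the first is at a tip state of a partial solution of cost exactly $f_E(s)$.* Every value $f^\pi(s)$ is a multiple of $1/(4dN)$. As long as a tip state remains, $f_E(s)<9$, and so $\delta f_E(s)<1/(4dN)$.

*The order of expansion reveals the answer.* While some $q_k$ is unexpanded, the best partial solutions have cost 1 and are of type (i). So all the $q_k$ are expanded directly after $s$. From then on, actions of type (i) cost at least 11.

Suppose inductively that $\ell_m$ and $\ell'_m$ have been expanded for all $m<t$, and that neither has been expanded for any $m\ge t$. The unique best action at each $q_k$ then leads to $\ell_t$. Put $\mu_t=\min_{x\in X}x\cdot y^t$. The best partial solutions of type (ii) have $\ell_t$ as their only tip state, and their cost is

$$A_t=7+\Bigl(t+\frac{\mu_t}{2d}\Bigr)\Big/N .$$

The best partial solution of type (iii) has tip state $\ell'_t$ and cost $B_t$. Both $A_t$ and $B_t$ are smaller than $7+(t+1)/N$. Expanding $\ell_t$ raises the best cost of type (ii) to at least this value, and does not affect type (iii). Expanding $\ell'_t$ does the same with the two types exchanged.

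The next two expansions are therefore $\ell_t$ and $\ell'_t$, which completes the induction. Moreover, $\ell_t$ comes first exactly when $A_t<B_t$, that is, exactly when $\mu_t=0$.

So an orthogonal pair exists if and only if some $\ell_t$ is expanded before $\ell'_t$. Building the problem and observing the search would decide this in time $O(Nd+(Nd)^{\alpha+\gamma})$, contrary to the hypothesis. □

An exactly best-first search is $\delta$-best-first for every $\delta$. Under the hypothesis, therefore, no deterministic implementation of AO\* or LAO\* with the exact best-first order runs in time $O(z^{2-\eta})$.

On the problems of Theorem 4, FLAO\* takes $O(z/\delta)$ operations in either mode, since the final MDP is acyclic and can be solved in linear time. All numbers involved have $O(\log(Nd))$ bits. Thus, for bounded $\Delta$ and $R$, neither exponent in $z/\delta$ can be lowered without raising the other.

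*What the bounds do not show.* The bounds are linear in $\Delta$ and, in exact mode, in $R$, both measured in units of the lower bound on action costs. When these quantities are very large, solving $n$ linear programs may be faster. We have not shown that the dependence on them is necessary.

The bounds also concern the graph that FLAO\* itself generates. Because of the tolerance, and because it uses its own rule for choosing among tip states, this graph may be larger than the one generated by a particular run of LAO\*. We have not evaluated the algorithm experimentally.

## 6. Conclusion

The convergence theorems for LAO\* can be strengthened from finite termination to a bound on total work. For fixed tolerance and bounded heuristic error, FLAO\* finds a complete, nearly optimal solution in time linear in the graph that it generates. If optimal costs are also bounded, a linear amount of search reduces the task of finding an exactly optimal solution to one call of dynamic programming. Both results need only an admissible heuristic and a known positive lower bound on action costs. Their price is a small relaxation of the best-first order, and under the Orthogonal Vectors Hypothesis no deterministic linear-time search can avoid such a relaxation.
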